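# A short proof of the sharp minimax bound for regression with a current status censored response

Claude

*Autonomous unpublished manuscript*

**Abstract:** Efromovich (2024) found the sharp constant in the local minimax lower bound for the mean integrated squared error of regression with a current status censored response. We reprove this bound for restricted and unrestricted regression and every real Sobolev index $\alpha\ge1$. As there, monitoring is conditionally independent of the lifetime, the design density is continuous and positive, and the anchor survival function is regular and strictly decreasing. The proof uses one random cosine series, multiplied by a fixed function, and one integration by parts. For a finite restriction and survival functions converging to the anchor, a second short argument shows that the constant is attained adaptively. The design density may be unknown if it and the survival functions have bounded mixed Sobolev norms of order one.

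**Keywords and phrases:** Adaptation, current status data, Pinsker constant, van Trees inequality.

**Contents:** 1. Introduction. 2. Sharp lower bound for oracle-estimators. 3. Estimation for controlled and observational studies. 4. Missing observations. 5. Conclusions and further research. Appendix: Proofs. References.

## 1. Introduction

Let $T$ be a lifetime and $X\in[0,1]$ a predictor, and put $S(t|x):=\mathbb P(T>t\mid X=x)$. The function to be estimated is

$$\mu_S(x):=\int_0^r S(t|x)\,dt,\qquad 0<r\le\infty. \tag{1.1}$$

It is the regression $\mathbb E\{T|X=x\}$ when $r=\infty$, and the restricted regression otherwise. Under current status censoring (CSC), the data are $n$ independent copies of $(X,Z,Y)$, where $Z$ is a monitoring time and $Y:=I(T>Z)$.

The main theorem of Efromovich [5, Theorem 2.1] gives the sharp lower bound for the mean integrated squared error (MISE) in this problem. Its proof partitions both the predictor axis and the time axis. It places a tapered Fourier series with a Gaussian prior on each rectangle, inverts block Fisher matrices, and concludes by following a proof in [3]. We give a self-contained proof that needs none of these steps.

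Bounds of this type originate with Pinsker [13], and Golubev [9] developed local versions. Belitser and Levit [1] derived Pinsker's bound from the van Trees inequality, on which see Gill and Levit [8]. We follow that route and prove the form of the inequality that we need. Heteroscedastic regression was treated in [6], and Bernoulli regression with an additive auxiliary component in [4]. The closest argument known to us is that of Galtchouk and Pergamenshchikov [7]. They apply the van Trees inequality to heteroscedastic regression, but retain the partition and the tapers.

What removes the partition here is the choice of prior. We multiply a single random cosine series by an approximation of $S(1-S)/(f\sigma)$, where $f$ is the design density and $\sigma(x)$ is the local noise level. The factor $S(1-S)/f$ is the familiar least favorable direction for the mean under CSC; see [10]. Division by $\sigma$ bounds the whole Fisher matrix by the identity. We are not aware of an earlier use of this prior.

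To show that the constant is sharp, we also give a short proof of attainability for finite $r$. Our estimator differs from that of [5] and combines known devices:

- a doubly robust correction, as in van der Laan and Robins [15] and Kennedy [11];
- blocks of Fourier coefficients, as in [2, 5];
- linear aggregation on a small held-out sample, as in Nemirovski [12] and Rigollet and Tsybakov [14].

Section 2 states the lower bound, Section 3 the upper bound, and Section 4 their versions for missing data. Section 5 concludes, and the Appendix contains the proofs.

We use the following notation. The cosine basis is $\varphi_0:=1$, $\varphi_j(x):=\sqrt2\cos(\pi jx)$. The $L_2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and

$$\|g\|_\alpha^2:=\sum_{j\ge0}[1+(\pi j)^{2\alpha}]\langle g,\varphi_j\rangle^2 .$$

Set $q:=3+\lfloor\ln n\rfloor$, $\gamma:=2\alpha/(2\alpha+1)$ and $\mathcal R_\rho:=[0,1]\times[0,\rho]$. Constants $C$ do not depend on $n$.

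## 2. Sharp lower bound for oracle-estimators

**Assumption 2.1.** *The lifetime $T$ is nonnegative and continuous, and it is independent of $Z$ given $X$. The density $f$ of $(X,Z)$ is continuous and positive on $\mathcal R_\rho$ for every finite $\rho\le r$.*

The coefficient of difficulty and the Pinsker constant are

$$d(S):=\int_0^1\!\!\int_0^r\frac{S(t|x)(1-S(t|x))}{f(x,t)}\,dt\,dx,\qquad
P(\alpha,Q):=\Big[\frac{\alpha}{\pi(\alpha+1)}\Big]^{\gamma}[(2\alpha+1)Q]^{1-\gamma}.$$

Fix a conditional survival function $S_0$, called the anchor, and write $\mu_0:=\mu_{S_0}$ and $d_0:=d(S_0)$.

**Assumption 2.2.** *For every finite $\rho\le r$, the anchor is continuous in $x$ and differentiable in $t$ on $\mathcal R_\rho$, where*

$$S_0\ge c_1(\rho)>0,\qquad \partial_tS_0\le-c_2(\rho)<0. \tag{2.1}$$

*If $r=\infty$, then $\mu_0$ and $d_0$ are finite.*

These are the conditions of [5]. The case $r=\infty$ is obtained there by letting the restriction grow, which uses (2.1) for every finite $\rho$. The class of alternatives in [5] is

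$$\mathcal F_n:=\{S:\ \|\mu_S-\mu_0\|_\alpha^2\le Q,\ \ \sup|\mu_S-\mu_0|\le1/q\}.$$

We prove the bound over the smaller class

$$\mathcal F_n^\circ:=\{S\in\mathcal F_n:\ \sup|S-S_0|\le1/q,\ \ |d(S)-d_0|\le1/q\}.$$

**Theorem 2.1.** *Let $0<r\le\infty$, $\alpha\ge1$ and $Q>0$, and let Assumptions 2.1 and 2.2 hold. Then*

$$\liminf_{n\to\infty}\ \inf_{\tilde\mu}\ \sup_{S\in\mathcal F_n^\circ}\ [n/d(S)]^{\gamma}\,\mathbb E_S\|\tilde\mu-\mu_S\|^2\ \ge\ P(\alpha,Q). \tag{2.2}$$

*The infimum is over all estimators based on the CSC sample, including those that know $f$, $S_0$, $\alpha$ and $Q$.*

Since $\mathcal F_n^\circ\subset\mathcal F_n$, this contains both parts of Theorem 2.1 of [5].

**Remark 2.1.** The text of [5] describes the alternatives as converging uniformly to the anchor, and $\mathcal F_n^\circ$ makes this explicit. Some restriction of this kind is needed, because over all of $\mathcal F_n$ the normalized risk is infinite.

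To see this, note that (2.1) for a single $\rho$ gives $2a\le\mu_0\le r-2a$ for some $a>0$. Fix $0<c<\min(a,1/q,\sqrt Q)$. Given $X=x$, let $T$ be uniform on an interval of half-length $\delta(x)\le c$, centered at either $\mu_0(x)$ or $\mu_0(x)+c$. Both laws belong to $\mathcal F_n$, and they produce the same data when all $Z_l<a$. Hence one of the two MISEs is at least $c^2\,\mathbb P(Z<a)^n/4$, while the choice of $\delta$ makes both values of $d(S)$ arbitrarily small.

## 3. Estimation for controlled and observational studies

In this section $r<\infty$. A study is *controlled* if $f$ is known and *observational* otherwise. For a function $u$ on $\mathcal R_r$ put

$$\|u\|_{\rm mix}^2:=\|u\|^2+\|\partial_xu\|^2+\|\partial_tu\|^2+\|\partial_x\partial_tu\|^2,$$

with derivatives in the weak sense.

### 3.1. The estimator

Split the sample into parts $\mathcal D_0,\mathcal D_1,\mathcal D_2$ of sizes $k:=\lfloor n/q\rfloor$, $n_1:=n-2k$ and $n_2:=k$.

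The first part gives pilot estimates. Let $e_{is}(x,t):=r^{-1/2}\varphi_i(x)\varphi_s(t/r)I(t\le r)$ and $\Lambda:=\{(i,s):(1+i)(1+s)\le n^{1/3}\}$. Estimate $f$ and $p:=fS$ by

$$\tilde f:=\frac1k\sum_{l\in\mathcal D_0}\sum_{(i,s)\in\Lambda} e_{is}(X_l,Z_l)\,e_{is},\qquad
\tilde p:=\frac1k\sum_{l\in\mathcal D_0}\sum_{(i,s)\in\Lambda} Y_l\,e_{is}(X_l,Z_l)\,e_{is}.$$

Set $\hat f:=f$ in a controlled study and $\hat f:=\max(\tilde f,1/q)$ in an observational one. Let $\hat S$ be $\tilde p/\hat f$ truncated to $[0,1]$.

Each of the other two parts gives an estimate of $\langle\mu_S,\phi\rangle$:

$$A_i(\phi):=\int_{\mathcal R_r}\hat S\phi+\frac1{n_i}\sum_{l\in\mathcal D_i}I(Z_l\le r)\,\frac{Y_l-\hat S(Z_l|X_l)}{\hat f(X_l,Z_l)}\,\phi(X_l),\qquad i=1,2 .$$

Put $N:=\lfloor qn^{1/3}\rfloor$, and divide $\{0,\dots,N\}$ into the blocks $B$ on which $\lfloor q\ln(1+j)\rfloor$ is constant. There are at most $Cq^2$ blocks. Define

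$$F_B:=\sum_{j\in B}A_1(\varphi_j)\varphi_j,\qquad e_B:=\frac{F_B}{\|F_B\|},\qquad \hat\mu:=\sum_BA_2(e_B)\,e_B, \tag{3.1}$$

omitting blocks with $F_B=0$. Thus $\mathcal D_1$ chooses a direction in each block and $\mathcal D_2$ estimates the coordinate along it. The estimator does not use $\alpha$, $Q$ or $S_0$.

### 3.2. Efficiency

**Theorem 3.1.** *Let $r<\infty$, $\alpha\ge1$ and $Q>0$, and let Assumption 2.1 hold. Let the conditional survival functions $S_n$ converge in $L_2(\mathcal R_r)$ to some $S_0$ with $d_0>0$, and suppose that*

$$\limsup_{n\to\infty}\sum_{j>q}(\pi j)^{2\alpha}\langle\mu_{S_n},\varphi_j\rangle^2\le Q. \tag{3.2}$$

*Assume that either* (a) *the study is controlled, or* (b) *it is observational, $\|f\|_{\rm mix}<\infty$ and $\sup_n\|S_n\|_{\rm mix}<\infty$. Then*

$$\limsup_{n\to\infty}\,[n/d(S_n)]^\gamma\,\mathbb E_{S_n}\|\hat\mu-\mu_{S_n}\|^2\le P(\alpha,Q). \tag{3.3}$$

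The smoothness in (b) is that of Assumption 4.1 in [5]. The result for observational studies there requires $\alpha\ge2$, whereas $\alpha\ge1$ suffices here.

**Corollary 3.1.** *Let $r<\infty$, let the assumptions of Theorem 2.1 hold, and suppose $\|\mu_0\|_\alpha<\infty$.*

(i) *In a controlled study, (2.2) is an equality and $\hat\mu$ attains it.*

(ii) *If $\alpha>1$, $\|f\|_{\rm mix}<\infty$ and $c>\|S_0\|_{\rm mix}$, the same holds in an observational study over $\mathcal F_n^\circ\cap\{\|S\|_{\rm mix}\le c\}$.*

## 4. Missing observations

Suppose now that $(X,Z)$ is recorded only when $Y=1$, so that the sample is from $(YX,YZ,Y)$. Put $d_*(S):=\int_0^1\int_0^r(S/f)\,dt\,dx$. The next statement includes Theorem 2.2 of [5].

**Theorem 4.1.** *For this sampling, Theorem 2.1 and case (a) of Theorem 3.1 hold with $d_*$ in place of $d$ throughout. The estimator is (3.1) with $\hat f:=f$ and $\hat S:=0$.*

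## 5. Conclusions and further research

1. The dependence of the noise level on $x$ can be handled by multiplying the prior by a function of $x$. No partition is needed, and fractional $\alpha$ causes no extra work.

2. Estimating the block weights on a held-out sample reduces adaptation to the Pythagorean theorem.

3. We have not addressed attainability for $r=\infty$, or missing observations with unknown $f$. We make no claim about the estimators proposed in [5].

## Appendix: Proofs

For $d,Q>0$, define $J=J(d,Q)\asymp n^{1/(2\alpha+1)}$ by the first of the following equalities. The second follows by solving for $J$.

$$Q=\frac{dJ}{n}\,\frac{\alpha\,(\pi J)^{2\alpha}}{(\alpha+1)(2\alpha+1)},\qquad
\frac{dJ}{n}\,\frac{\alpha}{\alpha+1}=P(\alpha,Q)\Big(\frac dn\Big)^{\gamma}. \tag{A.1}$$

### Proof of Theorem 2.1

We first describe the idea. Put $v:=S_0(1-S_0)/f$ and $\sigma^2(x):=\int v(x,t)\,dt$. Adding $u(x)v(x,t)/\sigma(x)$ to $S_0$ adds $\sigma u$ to the regression, and the Fisher information in this direction is $\|u\|^2$. If $u$ is a random series of high frequencies, multiplication by a smooth $\sigma$ scales both its mean squared $L_2$ norm and its mean squared Sobolev norm by about $\int\sigma^2=d_0$. So we should recover Pinsker's bound with noise variance $d_0/n$.

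For the proof, fix $\varepsilon\in(0,1/2)$ and put $D:=(1-\varepsilon)d_0$. Constants may depend on $\varepsilon$, and $n$ is large.

**Step 1. The direction.** Choose a finite $\rho\le r$ with $\int_{\mathcal R_\rho}v>D$. We construct

$$h(x,t)=\sum_{l=0}^La_l(t)\cos(\pi lx),\qquad a_l\in C_c^1(0,\rho),$$

such that, with $w(x):=\int_0^\rho h(x,t)\,dt$,

$$\max_x\int_0^\rho\frac{h^2}{v}\,dt<1,\qquad\|w\|^2=D. \tag{A.2}$$

The anchor is continuous in each variable and monotone in $t$, hence jointly continuous on $\mathcal R_\rho$. By (2.1), $v$ is therefore continuous there and positive for $t>0$.

Let $\sigma^2(x):=\int_0^\rho v\,dt$, and consider $c\chi(t)v/\sigma$ with $0<c<1$, $\chi\in C_c^1(0,\rho)$ and $0\le\chi\le1$. This function satisfies the first inequality in (A.2). It also gives $\|w\|^2>D$ if $c$ is close to $1$ and $\chi$ is close to $1$ in $L_1$.

By the Weierstrass theorem, $v/\sigma$ is a uniform limit of polynomials in $(\cos\pi x,t)$. Both strict inequalities survive a close enough approximation, since $v$ is bounded away from zero on $[0,1]\times\operatorname{supp}\chi$. Scaling down then gives (A.2).

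The function $w$ is a cosine polynomial of degree at most $L$, and $\varphi_j^2=1+\cos(2\pi jx)$. Hence, for $j>L$,

$$w\varphi_j\in\operatorname{span}\{\varphi_{j-L},\dots,\varphi_{j+L}\},\qquad\|w\varphi_j\|^2=D. \tag{A.3}$$

**Step 2. The prior.** Take an even $\psi\in C_c^1(\mathbb R)$ such that $\psi^2$ is a probability density with Fisher information $4\int(\psi')^2=1$ and variance at most $1+\varepsilon$. To obtain it, cut off the square root of the standard normal density far from the origin, then normalize and rescale. Let the $\xi_j$ be independent with density $\psi^2$.

Put $Q':=Q/(1+2\varepsilon)$ and $J:=J(D,Q')$. In the rest of this proof, sums run over $\varepsilon J\le j<J$. Define

$$\tau_j^2:=\frac{(J/j)^\alpha-1}{n},\qquad\theta_j:=\tau_j\xi_j,\qquad u_\theta:=\sum_j\theta_j\varphi_j,\qquad S_\theta:=S_0+hu_\theta .$$

Then $\mu_{S_\theta}-\mu_0=wu_\theta=:g_\theta$. Since $|\theta_j|\le Cn^{-1/2}$ and $\alpha\ge1$, everywhere on the support of the prior we have

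$$\sup|u_\theta|\le CJn^{-1/2}\le Cn^{-1/6},\qquad\|g_\theta\|^2\le C_0J/n \tag{A.4}$$

for some constant $C_0$.

By (2.1) and (A.4), $S_\theta$ is decreasing on $[0,\rho]$. It equals $S_0$ outside the support of $h$, so it is the survival function of a continuous lifetime. Moreover, $\sup|S_\theta-S_0|$, $\sup|g_\theta|$ and $|d(S_\theta)-d_0|$ are all $O(n^{-1/6})$. Thus $S_\theta\in\mathcal F_n^\circ$ whenever $\|g_\theta\|_\alpha^2\le Q$.

We check that this event has probability tending to one. By (A.3), a Riemann sum and (A.1),

$$\begin{aligned}
\mathbb E\|g_\theta\|_\alpha^2&\le(1+\varepsilon)D\sum_j\tau_j^2\big[1+(\pi(j+L))^{2\alpha}\big]\\
&\le(1+\varepsilon+o(1))\frac{DJ}{n}(\pi J)^{2\alpha}\int_0^1(y^\alpha-y^{2\alpha})\,dy=(1+\varepsilon+o(1))Q'.
\end{aligned}$$

The limit of the right side is less than $Q$. Next, $\|g_\theta\|_\alpha^2=\sum_{i,j}M_{ij}\xi_i\xi_j$ with a symmetric matrix $M$. By (A.3), $M_{ij}=0$ for $|i-j|>2L$, and $|M_{ij}|\le CJ^{2\alpha}/n\le C/J$. The $\xi_j$ are independent, centered and bounded, so the variance of this quadratic form is at most $C\sum M_{ij}^2\le C/J$. Chebyshev's inequality gives

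$$\mathbb P(S_\theta\notin\mathcal F_n^\circ)\to0. \tag{A.5}$$

**Step 3. The Bayes risk.** Given $(X,Z)$, the variable $Y$ is Bernoulli with mean $S_\theta(Z|X)$. The Fisher matrix $\mathcal I(\theta)$ of one observation therefore satisfies, for every vector $a$,

$$a^\top\mathcal I(\theta)a=\int_0^1\Big(\sum_ja_j\varphi_j\Big)^2\Big[\int_0^\rho\frac{h^2f}{S_\theta(1-S_\theta)}\,dt\Big]dx\le\sum_ja_j^2. \tag{A.6}$$

The inequality follows from (A.2), because $S_\theta(1-S_\theta)/(fv)\to1$ uniformly in $\theta$ and on the support of $h$.

The joint density of $\theta$ and the sample is continuously differentiable and compactly supported in $\theta$. Let $\zeta_j$ be its logarithmic derivative with respect to $\theta_j$. The likelihood scores are centered given $\theta$. The prior scores are independent and centered, with variances $\tau_j^{-2}$. Hence (A.6) gives

$$\mathbb E\Big(\sum_ja_j\zeta_j\Big)^2\le\sum_j\frac{a_j^2}{\omega_j},\qquad
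\omega_j:=\frac1{n+\tau_j^{-2}}=\frac{1-(j/J)^\alpha}{n}. \tag{A.7}$$

Put $U:=\sum_j\omega_j\zeta_j\,w\varphi_j$. Apply (A.7) with $a_j=\omega_jw(x)\varphi_j(x)$, integrate over $x$, and use (A.3). This yields

$$\mathbb E\|U\|^2\le D\sum_j\omega_j .$$

Let $\hat g$ be any estimator with bounded $L_2$ norm. Integration by parts in $\theta_j$ gives

$$\mathbb E\{\zeta_j\langle\hat g-g_\theta,w\varphi_j\rangle\}=\|w\varphi_j\|^2=D,$$

so that $\mathbb E\langle\hat g-g_\theta,U\rangle=D\sum_j\omega_j$. Consequently,

$$\mathbb E\|\hat g-g_\theta\|^2\ge2\,\mathbb E\langle\hat g-g_\theta,U\rangle-\mathbb E\|U\|^2\ge D\sum_j\omega_j\ge\frac{DJ}{n}\Big(\frac{\alpha}{\alpha+1}-\varepsilon+o(1)\Big). \tag{A.8}$$

**Step 4. The minimax risk.** Given $\tilde\mu$, let $\hat g$ be the projection of $\tilde\mu-\mu_0$ onto the ball $\{\|g\|^2\le C_0J/n\}$. Take $\hat g=0$ if $\tilde\mu-\mu_0\notin L_2$. By (A.4) the ball contains every $g_\theta$. So the projection does not increase the loss, and the loss of $\hat g$ is at most $4C_0J/n$. Therefore

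$$\mathbb E\|\hat g-g_\theta\|^2\le\sup_{S\in\mathcal F_n^\circ}\mathbb E_S\|\tilde\mu-\mu_S\|^2+\frac{4C_0J}{n}\,\mathbb P(S_\theta\notin\mathcal F_n^\circ).$$

Together with (A.5), (A.8) and (A.1), this gives, uniformly in $\tilde\mu$,

$$\sup_{S\in\mathcal F_n^\circ}\mathbb E_S\|\tilde\mu-\mu_S\|^2\ge(1-2\varepsilon+o(1))\,P(\alpha,Q')(D/n)^\gamma .$$

Since $d(S)\to d_0$ uniformly on $\mathcal F_n^\circ$, letting $n\to\infty$ and then $\varepsilon\to0$ proves (2.2). ∎

### Proof of Theorem 3.1

Write $S:=S_n$, $\mu:=\mu_{S_n}$ and $\kappa_j:=\langle\mu,\varphi_j\rangle$. Take $n$ so large that $f\ge1/q$ on $\mathcal R_r$.

**Step 1. The pilot estimates.** We show that

$$\mathbb E\|\hat S-S\|^2\to0\ \text{ in case (a)},\qquad
\mathbb E\|\hat f-f\|^4+\mathbb E\|\hat S-S\|^4\le Cq^8n^{-4/3}\ \text{ in case (b)}. \tag{A.9}$$

Let $\Pi$ be the projection onto $\operatorname{span}\{e_{is}:(i,s)\in\Lambda\}$, and note that $|\Lambda|\le qn^{1/3}$. Each of $\tilde f-\Pi f$ and $\tilde p-\Pi p$ is an average of $k$ independent centered elements of $L_2$ with squared norms at most $C|\Lambda|$. When the fourth power of its norm is expanded, only the at most $3k^2$ terms with paired indices have nonzero mean. Thus

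$$\mathbb E\|\tilde f-\Pi f\|^4+\mathbb E\|\tilde p-\Pi p\|^4\le C(|\Lambda|/k)^2\le Cq^4n^{-4/3}.$$

In case (a), $|\hat S-S|\le C|\tilde p-p|$. Also $\|p-\Pi p\|\to0$, because $p\to fS_0$ in $L_2$. This proves the first claim.

In case (b), integrate by parts against the sine basis and use Bessel's inequality to get

$$\sum_{i,s}(1+i^2)(1+s^2)\langle u,e_{is}\rangle^2\le C\|u\|_{\rm mix}^2,\qquad\text{so that}\qquad\|u-\Pi u\|\le Cn^{-1/3}\|u\|_{\rm mix}.$$

This applies to $p$ as well as to $f$, since $\|fS\|_{\rm mix}\le C\|f\|_{\rm mix}\|S\|_{\rm mix}$. Indeed, the univariate inequality $\sup u^2\le C\int(u^2+u'^2)$ shows that $\sup|f|\le C\|f\|_{\rm mix}$, and likewise for $S$. It also controls the cross terms of the product rule:

$$\|\partial_xf\,\partial_tS\|^2\le\int\sup_t(\partial_xf)^2dx\int\sup_x(\partial_tS)^2dt\le C\|f\|_{\rm mix}^2\|S\|_{\rm mix}^2,$$

and symmetrically for $\partial_tf\,\partial_xS$. Finally, $|\hat f-f|\le|\tilde f-f|$ and $|\hat S-S|\le q(|\tilde p-p|+|\hat f-f|)$. This proves (A.9).

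**Step 2. Bias and variance.** Conditionally on $\mathcal D_0$, the statistic $A_i(\phi)$ has mean $\langle\mu+b,\phi\rangle$ and variance at most $n_i^{-1}\int s^2\phi^2$, where

$$b(x):=\int_0^r(S-\hat S)\Big(\frac f{\hat f}-1\Big)dt,\qquad
s^2(x):=\int_0^r\big[S(1-S)+(S-\hat S)^2\big]\frac f{\hat f^2}\,dt\le Cq^2 .$$

Put $\beta^2:=\sum_{j\le N}\langle b,\varphi_j\rangle^2$. In case (a), $b=0$. In case (b), $|\langle b,\varphi_j\rangle|\le\sqrt2\,q\,\|\hat S-S\|\,\|\hat f-f\|$. So in both cases (A.9) and the Cauchy–Schwarz inequality give

$$\mathbb E\beta^2\le CNq^{10}n^{-4/3}\le Cq^{11}/n. \tag{A.10}$$

Let $\sigma_0^2(x):=\int_0^r S_0(1-S_0)/f\,dt$. The integrands of $s^2$ and $\sigma_0^2$ differ by at most

$$C\big[q^2|\hat f-f|+|S-S_0|+(\hat S-S)^2\big],$$

so $\mathbb E\int|s^2-\sigma_0^2|\to0$. By the Riemann–Lebesgue lemma, $\int\sigma_0^2\varphi_j^2\to d_0$ as $j\to\infty$. Hence

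$$\mathbb E\int s^2\varphi_j^2=d_0+o_j(1)+o_n(1), \tag{A.11}$$

where the first remainder does not depend on $n$ and the second is uniform in $j$.

**Step 3. Adaptation.** Let $V$ be the span of the $F_B$. The $e_B$ form an orthonormal basis of $V$ that is independent of $\mathcal D_2$, and

$$\|\hat\mu-\mu\|^2=\operatorname{dist}^2(\mu,V)+\sum_B\big(A_2(e_B)-\langle\mu,e_B\rangle\big)^2 .$$

By Step 2 and Bessel's inequality, the last sum has mean at most $\mathbb E\beta^2+Cq^4/k=o(n^{-\gamma})$. It remains to exhibit one good element of $V$.

Put $J:=J(d_0,Q)$, so that $J\le N$ for large $n$. For $j\le N$, let $j_*$ be the first index in the block containing $j$. Set $\lambda_j:=1$ if $j_*\le q$, and $\lambda_j:=(1-(j_*/J)^\alpha)_+$ otherwise. For $j>N$ set $\lambda_j:=0$. These weights are constant on blocks, so $\sum_j\lambda_jA_1(\varphi_j)\varphi_j\in V$.

Since $(1+j)e^{-1/q}<1+j_*\le1+j$, we have

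$$0\le1-\lambda_j\le(j/J)^\alpha I(j>q),\qquad
\frac1J\sum_j\lambda_j^2\to\int_0^1(1-y^\alpha)^2dy=\frac{2\alpha^2}{(\alpha+1)(2\alpha+1)} .$$

Decompose the risk of this element into squared bias and variance, conditionally on $\mathcal D_0$. Using (3.2), (A.10) and (A.11), we obtain

$$\begin{aligned}
\mathbb E\operatorname{dist}^2(\mu,V)&\le\mathbb E\Big[\Big(\sum_j(1-\lambda_j)^2\kappa_j^2\Big)^{1/2}+\beta\Big]^2+\frac1{n_1}\sum_j\lambda_j^2\,\mathbb E\int s^2\varphi_j^2\\
&\le(1+o(1))\Big[\frac Q{(\pi J)^{2\alpha}}+\frac{d_0J}n\,\frac{2\alpha^2}{(\alpha+1)(2\alpha+1)}\Big].
\end{aligned}$$

By (A.1), the last bracket equals $P(\alpha,Q)(d_0/n)^\gamma$. Since $d(S_n)\to d_0$, (3.3) follows. ∎

### Proof of Corollary 3.1

Every sequence $S_n\in\mathcal F_n^\circ$ converges to $S_0$ in $L_2(\mathcal R_r)$. It also satisfies (3.2), by the triangle inequality and because the tail of the series for $\|\mu_0\|_\alpha^2$ vanishes. Applying Theorem 3.1 to a sequence that nearly maximizes the normalized risk gives both upper bounds.

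The lower bound in (i) is Theorem 2.1. For (ii), the alternatives in its proof satisfy

$$\|S_\theta-S_0\|_{\rm mix}^2\le C(\|u_\theta\|^2+\|u_\theta'\|^2)\le CJ^3/n\to0$$

when $\alpha>1$. So for large $n$ they also satisfy $\|S_\theta\|_{\rm mix}\le c$. ∎

### Proof of Theorem 4.1

For the lower bound, use the proof of Theorem 2.1 with $v:=S_0/f$. Only (A.6) needs a new check. With $u_a:=\sum_ja_j\varphi_j$ and $H(x):=\int_0^\rho hf\,dt$, the information is now

$$a^\top\mathcal I(\theta)a=\int_0^1u_a^2\Big[\int_0^\rho\frac{h^2f}{S_\theta}\,dt\Big]dx+\frac{\langle H,u_a\rangle^2}{\mathbb P_\theta(Y=0)} .$$

The probability $\mathbb P_\theta(Y=0)$ is bounded away from zero, and

$$\langle H,u_a\rangle^2\le\|u_a\|^2\sum_{j\ge\varepsilon J}\langle H,\varphi_j\rangle^2=o(1)\|u_a\|^2 .$$

The strict inequality in (A.2) absorbs this term, so the bound in (A.6) still holds.

For the upper bound, the choice $\hat f=f$, $\hat S=0$ makes $A_i$ depend only on observations with $Y_l=1$. It gives $b=0$ and $s^2=\int_0^r(S/f)\,dt$. Hence (A.10) is trivial, (A.11) holds with $d_*(S_0)$ in place of $d_0$, and Step 3 of the proof of Theorem 3.1 applies unchanged. ∎
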